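# Hard Cases: Limits to Sharpening Treatment Effect Bounds with Misclassification and Two Discrete Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract:** Possebom (2021) bounds the marginal treatment effect (MTE) between $f/c$ and $cf$, where $f$ ignores misclassification and $c$ limits the ratio of the true and mismeasured first stages. I study how far these bounds can be improved when the outcome is binary and two discrete instruments accompany the continuous one. For every rational $c>1$, it is NP-hard to distinguish distributions for which the whole band is sharp from distributions for which the MTE function is point identified. With the discrete instruments alone, the same holds for the local average treatment effect. For that parameter, sharpness up to a tolerance $\varepsilon$ in the outcome means takes time $2^{O(1/\varepsilon)}$ times a polynomial, and the order of this exponent is optimal under the Exponential Time Hypothesis. All lower bounds concern the worst case as the number of instrument values grows.

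## 1 Introduction

Bounds that account for a misclassified treatment often leave part of the data unused. Suppose that a researcher sees the trial court's decision, while the punishment is settled on appeal. Possebom (2021) assumes that the instrument moves the true and the recorded treatment probabilities at rates that differ by at most a known factor $c$. The MTE then lies between $f/c$ and $cf$, where $f$ is the local instrumental variable (LIV) estimand computed with the recorded treatment. He gives analogous bounds for several instruments and for the local average treatment effect (LATE).

These bounds are simple to calculate, but they form an outer set. His sharpness results match a derivative or a difference of the outcome mean, rather than the distribution of the data. One may therefore hope for a general procedure, such as a linear program, that recovers the remaining information.

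In this paper, I show that no efficient procedure of this kind exists with two discrete instruments, unless $\mathrm P=\mathrm{NP}$. An example of such a design is the random assignment of both a judge and a prosecutor. I keep the threshold-crossing model and the ratio restriction, take the outcome to be binary, and fix any rational $c>1$. I obtain three groups of results.

First, I construct distributions for which it is NP-hard to tell whether the outer set is sharp or the parameter is point identified (Theorems 1 and 2). Hence, unless $\mathrm P=\mathrm{NP}$, every valid polynomial-time method sometimes reports the entire outer interval although only one value fits the data. This holds for the LATE and, when a continuous instrument is also present, for the MTE. The identified set for the LATE can be any finite union of closed rational intervals within the bounds.

Second, without any complexity assumption, linear programs that describe the convex hull of the identified set for the propensity score must have superpolynomial size (Proposition 1).

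Third, I determine the cost of approximate sharpness for the LATE. A tolerance $\varepsilon$ in the outcome means can be reached in time $2^{O(1/\varepsilon)}$ times a polynomial, and the Exponential Time Hypothesis rules out an exponent of smaller order (Theorem 3). Under the randomized version of that hypothesis, polynomial-time tests can remain nearly powerless with exponentially many observations, although polynomially many suffice for an unrestricted test (Theorem 4).

This work belongs to the literature on instrumental variables with a misclassified treatment. Ura (2018) and Ban, Kédagni and Acerenza (2026) derive sharp closed-form LATE bounds for a binary instrument. Tommasi and Zhang (2024) and Acerenza (2024) allow multivalued instruments. The ranking of the true propensity scores is typically available in this literature: Acerenza assumes it, and Ban, Kédagni and Acerenza derive it from restrictions that include independence between the instrument and misclassification. With several instruments, Possebom's restriction gives only a partial ranking. The difficulty that I find comes from completing it.

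This work also relates to the complexity of partial identification. Boushehrian et al. (2026) show that no polynomial-size family of linear expressions gives sharp bounds on the average treatment effect in the discrete instrumental variable model. Meza (2026, Appendix E) shows that computing a sharp endpoint exactly is NP-hard in a model with a mismeasured network. My lower bounds apply to arbitrary algorithms and to any strict improvement of the outer bounds, with a binary treatment and outcome. I am not aware of an earlier result of this form for the MTE or the LATE.

The proofs draw on several known ideas. The outcome restriction in Lemma 1 is that of Frandsen, Lefgren and Leslie (2023). Placing points on a line subject to distance restrictions is a classical source of hardness (Saxe, 1979; Tsitsiklis, 1992). The inner step of my algorithm is the propagation method for max-closed constraints (Jeavons and Cooper, 1995).

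Section 2 states the model. Section 3 gives the lower bounds for known distributions, and Section 4 treats approximation and inference. Section 5 concludes. The appendix contains the proofs.

## 2 Econometric Framework

I use the selection model of Heckman, Urzua and Vytlacil (2006):
$$Y=Y_1D+Y_0(1-D),\qquad D=\mathbf 1\{U\le P_D(Z)\},\qquad P_D:\mathcal Z\to[0,1].$$
The researcher observes $(Y,T,Z)$, where $T$ is a binary record of $D$. Write
$$P_T(z)=\mathbb P[T=1\mid Z=z],\qquad M(z)=\mathbb E[Y\mid Z=z].$$

The two discrete instruments take values in a *grid* $\mathcal G$, the product of two finite sets of consecutive integers. Its elements are *cells*. For the LATE, $\mathcal Z=\mathcal G$. For the MTE, $\mathcal Z=\mathcal G\times[0,1]$ and $z=(g,w)$, where $w$ is the value of the continuous instrument. Instrument values are ordered coordinatewise. For a pair $(z,z')$, I write $\Delta F=F(z')-F(z)$.

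**Assumption 1.** $Z$ is independent of $(Y_0,Y_1,U)$, and $U$ is uniform on $[0,1]$.

**Assumption 2.** $Y_0$ and $Y_1$ take values in $\{0,1\}$.

These are the usual exogeneity condition and normalization, for an outcome such as recidivism.

**Assumption 3.** $P_T$ is strictly increasing in each instrument and, for a known $c>1$,
$$\Delta P_T/c\le\Delta P_D\le c\,\Delta P_T\qquad\text{whenever } z\le z'.\tag{1}$$

Assumption 3 applies Possebom's ratio restriction to each instrument, holding the others fixed. It corresponds to his Assumptions 6 and E.2 for a continuous instrument and to his Assumption F.6 for a discrete step. Nothing else is assumed about $T$. In the court example, a stricter judge or a stricter prosecutor raises the probability of final punishment. The assumption need not rank a strict judge with a lenient prosecutor against the opposite pairing.

**Assumption 4** (for the MTE only). $P_T(g,\cdot)$ and $P_D(g,\cdot)$ have continuous positive derivatives, and $u\mapsto\mathbb E[Y_1-Y_0\mid U=u]$ has a version whose restriction to $P_D(\mathcal Z)$ is continuous.

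This version defines the MTE function $\theta(z)=\mathbb E[Y_1-Y_0\mid U=P_D(z)]$. It satisfies $\theta=\partial_wM/\partial_wP_D$, while the LIV estimand is $f=\partial_wM/\partial_wP_T$. Possebom's Proposition 2 gives
$$\theta\in\Theta_1:=\{\tilde\theta\text{ continuous}:\ \tilde\theta(z)\text{ lies between }f(z)/c\text{ and }cf(z)\text{ for all }z\}.$$

For distinct cells $g^-\le g^+$, the LATE is
$$\beta=\mathbb E[Y_1-Y_0\mid P_D(g^-)<U\le P_D(g^+)]=\Delta M/\Delta P_D.$$
It lies between $1/c$ and $c$ times the Wald estimand $\Delta M/\Delta P_T$, as in his Corollary F.2.

A *structure* consists of a function $P_D$ and a law of $(Y_0,Y_1,U,T,Z)$ satisfying the assumptions. The identified sets $\Theta^*$ and $B^*$ collect the values of $\theta$ and $\beta$ over all structures that reproduce the entire distribution of $(Y,T,Z)$.

## 3 Limits to Sharpening the Bounds

The outcome carries information about the unobserved propensity score. Two instrument values with different outcome means must have sufficiently different treatment probabilities.

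**Lemma 1 (Restrictions on the propensity score).** *Every structure satisfies*
$$|\Delta P_D|\ge|\Delta M|\qquad\text{for all pairs }(z,z').\tag{2}$$
*Conversely, take a distribution with $Y$ binary, $P_T$ strictly increasing and $M(\mathcal Z)\subseteq[1/4,3/4]$. Let $P_D:\mathcal Z\to[0,1]$ be continuous, satisfy (1) and (2), and have range in an interval of length $1/4$. Then some model with this $P_D$ satisfies Assumptions 1–3 and reproduces the distribution.*

**Proof.** See Appendix A.1. ∎

When the sign of $\Delta P_D$ is unknown, restriction (2) is not convex. The consequences appear already with two binary instruments.

**Example 1 (Only the endpoints are possible).** Let $c=1.2$ and let the data be as follows.

| $z$ | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|---|
| $P_T(z)$ | .400 | .460 | .460 | .520 |
| $M(z)$ | .500 | .530 | .508 | .520 |

For the pair $(0,0),(1,0)$, the outer set is $[5/12,3/5]$. By (1), both $P_D(1,0)-P_D(0,0)$ and $P_D(0,1)-P_D(0,0)$ lie in $[.050,.072]$. By (2), they differ by at least $.022$. Hence one equals $.050$ and the other $.072$. Both arrangements satisfy the conditions of Lemma 1 with $P_D(0,0)=.400$ and $P_D(1,1)=.522$. Therefore $B^*=\{5/12,3/5\}$.

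Example 1 contains one binary choice. A larger grid can contain many choices and link them by logical conditions. Below, $\Phi$ is a Boolean formula with $N$ clauses, each a disjunction of one to three literals on distinct variables. Deciding whether all clauses can be satisfied is the NP-complete problem 3-SAT.

Throughout, $c>1$ and $f_0\in(0,1/c]$ are fixed rational numbers. The condition on $f_0$ keeps the interval $[f_0/c,cf_0]$ within the range of possible effects. Constants may depend on $c$, $f_0$ and the set $S$ in Theorem 2.

**Theorem 1 (The whole band or a single function).** *From $\Phi$, one can compute in polynomial time a distribution of $(Y,T,Z)$ with the following properties.*

1. *$Z$ is uniform on $\mathcal G\times[0,1]$, where both sides of $\mathcal G$ have length $O(N)$. In each cell, $P_T$ and $M$ are affine in $w$ with rational coefficients.*
2. *The LIV estimand $f$ equals $f_0$ in one cell $g^*$ and zero in the others.*
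3. *Under Assumptions 1–4, $\Theta^*=\Theta_1$ if $\Phi$ is satisfiable, and $\Theta^*=\{f\}$ otherwise.*

**Theorem 2 (The whole interval or a prescribed subset).** *Fix a nonempty finite union $S\subseteq[f_0/c,cf_0]$ of closed intervals with rational endpoints, where single points are allowed. From $\Phi$, one can compute in polynomial time a distribution with rational probabilities and a pair of neighboring cells $g^-\le g^+$ with the following properties.*

1. *$Z$ is uniform on a grid whose sides have length $O(N)$.*
2. *The Wald estimand for the pair equals $f_0$.*
3. *Under Assumptions 1–3, $B^*=[f_0/c,cf_0]$ if $\Phi$ is satisfiable, and $B^*=S$ otherwise.*

**Proof.** Each literal is assigned a column of the grid, along which (1) transmits its truth value. Each clause is assigned a diagonal, along which (2) checks that some literal is true. Appendix A.2 gives the construction, and Appendices A.3 and A.4 complete the proofs. ∎

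The identified set is nonempty in every case. The difficulty therefore persists for a researcher who knows that the model is correct.

**Corollary 1 (No guaranteed improvement).** *Suppose that $\mathrm P\ne\mathrm{NP}$. Consider a polynomial-time algorithm that maps a distribution to an interval with rational endpoints containing the identified set for $\beta$, or for $\theta(z)$ at a given $z$. There are infinitely many distributions for which the parameter is point identified at $f_0$, but the reported interval contains all of $[f_0/c,cf_0]$.*

**Proof.** Use Theorem 1 with $z=(g^*,1/2)$, or Theorem 2 with $S=\{f_0\}$. The output contains $[f_0/c,cf_0]$ whenever $\Phi$ is satisfiable. If it did so for only finitely many of the remaining distributions, the algorithm and a finite table would decide 3-SAT. ∎

The construction also limits specification testing and linear programming. With an observed treatment, linear programs give bounds for many parameters over a common feasible set (Mogstad, Santos and Torgovitsky, 2018). Part (b) below rules out a small program of this type for the propensity score.

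**Proposition 1 (Specification tests and linear programs).** *Let $\mathcal Z$ be a grid.*

*(a) It is NP-hard to decide whether a given distribution is compatible with Assumptions 1–3.*

*(b) For infinitely many $N$, there is a compatible distribution on a grid with sides $O(N)$ with the following property. Any polyhedron that projects onto the convex hull of the identified set for $(P_D(g))_{g\in\mathcal G}$ requires $2^{\Omega(N/\log N)}$ inequalities.*

**Proof.** See Appendix A.5. ∎

**Remark 1 (The role of the ranking).** Suppose that $\mathcal Z$ is finite and the ranking of the values $P_D(g)$ is known. Take as unknowns these values and the integrals of $\mathbb E[Y_d\mid U=u]$ over the intervals into which they divide $[0,1]$. Each integral lies between zero and the length of its interval, and $M$ is linear in the integrals. Together with (1), these restrictions are linear. Thus $B^*$, if nonempty, is an interval obtained by minimizing and maximizing $\Delta P_D$. A single instrument is fully ranked by Assumption 3, so the number of instruments in Theorem 2 cannot be reduced.

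## 4 Approximation and Inference

In practice, a researcher may be content to exclude the values that miss the data by a visible margin. In this section, $\mathcal Z=\mathcal G$ and Assumptions 1–3 apply.

Consider the structures that reproduce $P_T$ and whose outcome means are within $\varepsilon$ of the observed $M$ in every cell. Let $B_\varepsilon$ be the set of their ratios $\Delta M/\Delta P_D$ for the pair $(g^-,g^+)$. An algorithm receives the distribution, the pair, and rational numbers $b$ and $\varepsilon\in(0,1)$. Call it *approximately sharp* if it accepts every $b\in B^*$ and rejects every $b\notin B_\varepsilon$.

I use the Exponential Time Hypothesis (ETH) in the following form: for some $\gamma_0>0$, no algorithm decides 3-SAT with $N$ clauses in time $O(2^{\gamma_0N})$. This is equivalent to the usual form in terms of variables (Impagliazzo, Paturi and Zane, 2001). The randomized ETH makes the same statement for algorithms that err with probability at most $1/3$.

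**Theorem 3 (The cost of approximate sharpness).**

*(a) There is an approximately sharp algorithm whose running time is $2^{O(1/\varepsilon)}$ times a polynomial in the input length.*

*(b) Under ETH, there is $\gamma>0$ such that no approximately sharp algorithm runs in time $2^{\gamma/\varepsilon}$ times a polynomial in the input length.*

**Proof.** The algorithm enumerates coarse versions of the functions $\mathbb E[Y_d\mid U=\cdot\,]$ and solves for $P_D$ given each of them. The lower bound uses the linear size of the construction in Theorem 2. See Appendix A.6. ∎

Now fix $\alpha\in(0,1/2)$ and a rational $b\in[f_0/c,cf_0]$ with $b\ne f_0$. A test of $\beta=b$ receives the grid, the pair and $\nu$ independent observations. It has level $\alpha$ if, for every grid and sample size, it rejects with probability at most $\alpha$ under every structure with $\beta=b$.

Let $\mathcal F_N$ be the set of distributions that Theorem 2, with $S=\{f_0\}$, assigns to unsatisfiable formulas with $N\ge2$ clauses. Under each of them, $\beta$ is point identified and the null hypothesis is false by a fixed margin.

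**Theorem 4 (A gap in sample size).**

*(a) There are a level-$\alpha$ test and a constant $C$ such that the test rejects with probability at least $1-2\alpha$ throughout $\mathcal F_N$ whenever $\nu\ge CN^4\log N$.*

*(b) Assume the randomized ETH. Take any $\alpha'>\alpha$ and any level-$\alpha$ test that runs in time polynomial in $\nu$ and $|\mathcal G|$. There is $\gamma>0$ such that, for infinitely many $N$, the test rejects with probability at most $\alpha'$ under some distribution in $\mathcal F_N$ when $\nu=2^{\lceil\gamma N\rceil}$.*

**Proof.** See Appendix A.7. ∎

## 5 Conclusion

With two discrete instruments, the data can shrink Possebom's bounds to a point. Yet, unless $\mathrm P=\mathrm{NP}$, no valid polynomial-time method is guaranteed to shrink them at all when this happens.

These are worst-case results. They do not cover designs with a single ordered instrument, such as Possebom's application. They also rely on a single latent index for all instruments, a restriction discussed by Mogstad, Torgovitsky and Walters (2021). Within this model, they show that an assumption which ranks the true propensity scores has a computational role as well as an identifying one.

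## References

Acerenza, S. (2024). Partial identification of marginal treatment effects with discrete instruments and misreported treatment. *Oxford Bulletin of Economics and Statistics* 86.

Ban, K., D. Kédagni and S. Acerenza (2026). Local average and marginal treatment effects with a misclassified treatment. arXiv:2105.00358.

Boushehrian, A., M. R. Badri, S. Akbari and N. Kiyavash (2026). Fundamental limits and optimal methods for sharp analytical causal bounds in instrumental variable models. arXiv:2604.12802.

Frandsen, B., L. Lefgren and E. Leslie (2023). Judging judge fixed effects. *American Economic Review* 113.

Göös, M., R. Jain and T. Watson (2018). Extension complexity of independent set polytopes. *SIAM Journal on Computing* 47. arXiv:1604.07062.

Heckman, J., S. Urzua and E. Vytlacil (2006). Understanding instrumental variables in models with essential heterogeneity. *Review of Economics and Statistics* 88.

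Impagliazzo, R., R. Paturi and F. Zane (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63.

Jeavons, P. and M. Cooper (1995). Tractable constraints on ordered domains. *Artificial Intelligence* 79.

Meza, I. (2026). Partial identification under imperfect measurement: A distributionally robust approach. arXiv:2610.04146.

Mogstad, M., A. Santos and A. Torgovitsky (2018). Using instrumental variables for inference about policy relevant treatment parameters. *Econometrica* 86.

Mogstad, M., A. Torgovitsky and C. Walters (2021). The causal interpretation of two-stage least squares with multiple instrumental variables. *American Economic Review* 111.

Possebom, V. (2021). Crime and mismeasured punishment: Marginal treatment effect with misclassification. arXiv:2106.00536.

Saxe, J. (1979). Embeddability of weighted graphs in $k$-space is strongly NP-hard. *Proceedings of the 17th Allerton Conference*.

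Tommasi, D. and L. Zhang (2024). Bounding program benefits when participation is misreported. *Journal of Econometrics* 238.

Tsitsiklis, J. (1992). Special cases of traveling salesman and repairman problems with time windows. *Networks* 22.

Ura, T. (2018). Heterogeneous treatment effects with mismeasured endogenous treatment. *Quantitative Economics* 9.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Let $y_d(u)=\mathbb E[Y_d\mid U=u]\in[0,1]$. By Assumption 1, $M=H\circ P_D$, where
$$H(u)=\int_0^uy_1+\int_u^1y_0.$$
Since $H$ is 1-Lipschitz, (2) follows.

Conversely, by (2), the formula $H(P_D(z))=M(z)$ defines a 1-Lipschitz function on the compact set $P_D(\mathcal Z)$. Extend it linearly across gaps and as a constant beyond the extremes. Let $I\subseteq[0,1]$ be an interval of length $1/4$ containing $P_D(\mathcal Z)$. On $I$, set $y_1=(H')^+$ and $y_0=(H')^-$. Outside $I$, set both equal to
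$$\tfrac43\Big(H(0)-\int_I(H')^-\Big).$$
This number lies in $[0,1]$ because $H(0)\in[1/4,3/4]$. Then $\int_0^1y_0=H(0)$ and $y_1-y_0=H'$ almost everywhere.

Draw $(U,Y_0,Y_1)$ independently of $Z$, with $U$ uniform and $Y_d\mid U\sim\mathrm{Bernoulli}(y_d(U))$. This reproduces $M$, and hence the law of $(Y,Z)$. Finally, draw $T$ from its observed conditional law given $(Y,Z)$. ∎

### A.2 The construction

I work with rescaled versions $q,m,p$ of $P_T,M,P_D$. For $\eta\ge0$, call $p:\mathcal G\to\mathbb R$ an *$\eta$-solution* if
$$\Delta q/c-\eta\le\Delta p\le c\,\Delta q+\eta\quad\text{for all }g\le g',\tag{A.1}$$
$$|\Delta p|\ge|\Delta m|-\eta\quad\text{for all pairs}.\tag{A.2}$$
Both conditions are unchanged when a constant is added to $p$. Set
$$\kappa=c^2-1,\qquad\tau=\frac1{10c^2},\qquad L=\lceil4+6c^2/\kappa\rceil\ge11.$$

The construction takes two inputs:

- a formula $\Psi$ whose clauses have two to four literals on distinct variables, with designated variables $s_0,\dots,s_J$ that need not occur in any clause;
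- numbers $\mu,o_1,\dots,o_J,\rho_1,\dots,\rho_J\in[0,1]$.

**Columns.** Create a column of *width* $1$ for each of the two literals of every variable. Create a column of width $r-1$ for each clause with $r$ literals. Create one *free column* of width $\kappa\tau$.

Number the columns $1,\dots,n$ so that the free column immediately follows the column $i_0$ of the literal $s_0$. Let $\omega_i\in(0,3]$ be the widths, and put $a_i=\omega_1+\dots+\omega_i$, with $a_0=0$.

**Blocks.** Create one *block* for each variable, then one for each clause, and last a *target block*. Number them $t=n+1,\dots,K$ in this order. The grid is
$$\mathcal G=\{1,\dots,n+1\}\times\{0,\dots,K+1\}.$$
A cell $(i,k)$ is *interior* if $i\le n$ and $1\le k\le K$. When block $t$ uses column $i$, it occupies the interior cell $(i,t-i)$. The table lists the columns used, with an offset and a value of $m$ for each cell.

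| Block | Column | Offset | $m$ |
|---|---|---|---|
| Variable $x$ | $x$ | $0$ | $0$ |
| | $\bar x$ | $0$ | $1$ |
| Clause $\ell_1\vee\dots\vee\ell_r$ | $\ell_j$, $1\le j\le r$ | $j-1$ | $0$ |
| | the clause's own column | $0$ | $1$ |
| Target | $s_0$ | $0$ | $-\mu$ |
| | $s_j$, $1\le j\le J$ | $o_j$ | $-\rho_j$ |

The target cell in column $s_0$ is $g^-=(i_0,K-i_0)$. The target block has one further cell, $g^+=(i_0+1,K-i_0)$, with offset $\tau$ and $m=0$. No cell belongs to two blocks.

**The functions.** Put $R=2L(n+K+1)$ and $h=2c^2R$. Define $p_0$, $a$ and $m$ by the next table, and let $q=(p_0+a)/c$.

| Cell $(i,k)$ | $p_0$ | $a$ | $m$ |
|---|---|---|---|
| in block $t$ | $(2t+1)L+\text{offset}$ | $a_i$ | as above |
| other interior | $2(i+k)L$ | $a_i$ | $0$ |
| $i\le n,\ k=0$ | $a_{i-1}/\kappa$ | $a_{i-1}$ | $0$ |
| $i=n+1,\ k=0$ | $R$ | $\kappa R$ | $0$ |
| $i\le n,\ k=K+1$ | $R+h+(a_i-a_1)/\kappa$ | $a_i$ | $h$ |
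| $i=n+1,\ k\ge1$ | $4R+h+k$ | $\kappa R$ | $h$ |

Note that $a_i/\kappa\le Li/2\le R/4$. Writing $\delta=p-p_0$, condition (A.1) becomes
$$\frac{\Delta a-\kappa\,\Delta p_0}{c^2}-\eta\ \le\ \Delta\delta\ \le\ \Delta a+\eta\qquad\text{for all }g\le g'.\tag{A.3}$$

Let $g_{\rm se}=(n+1,0)$ and $g_{\rm nw}=(1,K+1)$. The *active pairs* are $(g_{\rm se},g_{\rm nw})$ and the pairs with different values of $m$ inside a variable or clause block. In every active pair, one cell has $m=0$ and the other has $m\in\{1,h\}$.

The first lemma shows that $\delta$ is confined by the width of each column and cannot increase along it, up to the tolerance.

**Lemma A.1.**

*(a) Let $\eta\le1$. Suppose that $p$ satisfies (A.1), and satisfies (A.2) on the active pairs. Normalize $\delta(g_{\rm se})=0$. Then, on interior cells,*
$$-3\eta\le\delta(i,k)\le\omega_i+2\eta,\qquad\delta(i,k')\le\delta(i,k)+\eta\quad\text{for }k\le k'.$$
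*If $\eta=0$, then also $0\le\delta(g_{\rm nw})\le\delta(i,k)$.*

*(b) The function $q$ is strictly increasing. Suppose that $\delta$ vanishes at $g^-$ and outside the interior. Suppose also that, on the interior of each column $i$, it is nonincreasing in $k$ with values in $[0,\omega_i]$. Then, with $\eta=0$, (A.1) holds, and (A.2) holds for every pair not contained in one block. Moreover, each block cell has $p\le R-L$, and its value of $p$ differs by at least $5$ from that of every cell outside its block.*

**Proof.** (a) We have $q(1,0)=0$, $q(g_{\rm se})=cR$ and $q(g_{\rm nw})\ge0$. Applying (A.1) from $(1,0)$ to both corners gives
$$p(g_{\rm se})-p(g_{\rm nw})\le c^2R+2\eta<h-\eta.$$
Hence (A.2) forces $p(g_{\rm nw})-p(g_{\rm se})\ge h-\eta$, that is, $\delta(g_{\rm nw})\ge-\eta$.

Along the bottom row, and along the first $n$ cells of the top row, $\Delta a=\kappa\Delta p_0$. The left inequality in (A.3) therefore gives
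$$\delta(i,0)\le\eta,\qquad\delta(i,K+1)\ge\delta(g_{\rm nw})-\eta.$$
In column $i$, the function $a$ rises by $\omega_i$ from row $0$ to row $1$ and is then constant. The right inequality gives $\delta(i,k)\le\delta(i,0)+\omega_i+\eta$, and $\delta(i,k')\le\delta(i,k)+\eta$ for $1\le k\le k'\le K+1$. All claims follow.

(b) In column $i\le n$, the function $a-\delta$ is nondecreasing with values in $[a_{i-1},a_i]$. In column $n+1$, it equals $\kappa R\ge a_n$. It is therefore nondecreasing on $\mathcal G$, which is the right inequality in (A.3).

For the left inequality, it suffices to check $\kappa\Delta p_0+c^2\Delta\delta\ge\Delta a$ for neighboring cells. There are five cases.

1. Within the bottom row, or within the first $n$ cells of the top row, equality holds.
2. Within column $n+1$, we have $\Delta a=\Delta\delta=0$.
3. From $(n,k)$ to $(n+1,k)$ with $k\ge1$, we have $\Delta p_0\ge2R$, $\Delta\delta\ge-3$ and $\Delta a\le\kappa R$. The claim follows from $\kappa R\ge3c^2$.
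4. From $g^-$ to $g^+$, we have $\Delta a=\kappa\tau=\kappa\Delta p_0$ and $\Delta\delta\ge0$.
5. For every other pair of neighbors, $\Delta p_0\ge L-3$, $\Delta\delta\ge-3$ and $\Delta a\le3$. The claim follows from $\kappa(L-3)\ge6c^2$.

To see the bound on $\Delta p_0$ in case 5, note that an interior cell other than $g^+$ with $i+k=t$ has $p_0\in[2tL,(2t+1)L+3]$. The cell below $g^+$ belongs to no block, so the step into $g^+$ is $L+\tau$. The steps out of $g^+$, out of the bottom row and into the top row exceed $L$.

In all five cases $\Delta p_0>0$ and $\Delta a\ge0$, so $q$ is strictly increasing.

Cells of block $t$ have $p\in[(2t+1)L,(2t+1)L+6]$ and $|m|\le1$. Other interior cells have $p\in[2(i+k)L,2(i+k)L+3]$. All remaining cells have $p\le Ln/2$ or $p\ge R$. This proves the last sentence of the lemma. A cell outside the blocks has either $m=0$ and $p\le R$, or $m=h$ and $p\ge R+h$. These facts give (A.2) for every pair not contained in one block. ∎

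The second lemma connects $\delta$ with truth assignments.

**Lemma A.2.**

*(a) Take an assignment satisfying $\Psi$. On interior cells, set $\delta=1$ in the columns of true literals and $\delta=0$ in those of false literals. Set $\delta=j-1$ in the column of a clause whose first true literal is $\ell_j$. Then (A.2) holds with $\eta=0$ inside all variable and clause blocks.*

*(b) Let $p$ be as in Lemma A.1(a), with $\eta\le1/20$. There is an assignment satisfying $\Psi$ such that $|\delta|\le4\eta$ at every block cell in the column of a false literal. If $\eta=0$, the value of $\delta$ at each cell of a variable block is the truth value of its literal.*

**Proof.** Measure positions in block $t$ by $p-(2t+1)L$.

(a) The two cells of a variable block are at positions $0$ and $1$. In a clause block, the cell with $m=1$ is at $j-1$. The literals before $\ell_j$ are at positions at most $j-2$, and the others are at positions at least $j$.

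(b) In a variable block, the two values of $\delta$ lie in $[-3\eta,1+2\eta]$ and differ by at least $1-\eta$. The smaller one is therefore at most $3\eta$. Declare its literal false and the other true. If $\eta=0$, the two values are $0$ and $1$.

The other block cells in a literal's column lie in higher rows. Lemma A.1(a) thus gives $|\delta|\le4\eta$ at all block cells of a false literal.

In a clause block, the cell with $m=1$ has position in $[-3\eta,r-1+2\eta]$. It is within $1/2$ of $j-1$ for some $j\in\{1,\dots,r\}$. If $\ell_j$ were false, the distance between this cell and the cell of $\ell_j$ would be at most $1/2+4\eta<1-\eta$. This contradicts (A.2), so the clause is satisfied. ∎

**The distribution.** Let $\Lambda=40c^2R$. Take $Z$ uniform, and take $Y$ and $T$ independent given $Z$, with
$$P_T=\tfrac14+q/\Lambda,\qquad M=\tfrac12+m/\Lambda.\tag{A.4}$$
By Lemma 1, $\Lambda P_D$ is a $0$-solution in every structure that reproduces this distribution.

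Conversely, $q$, $|m|$ and every $p$ constructed below take values in $[0,\Lambda/4]$. By Lemma 1, each such $0$-solution gives a structure with $P_D=1/4+p/\Lambda$. Finally, $n$, $K$ and $\Lambda$ are bounded by a constant times the number of variables and clauses of $\Psi$.

### A.3 Proof of Theorem 2

Set
$$\mu=cf_0\tau\in(0,\tau],\qquad X=\{\mu/b:b\in S\}\subseteq[\tau,c^2\tau],\qquad X^+=X\cup\{-\mu,1/5\}.$$
Recall that $c^2\tau=1/10$. Let $(o_j-\rho_j,o_j+\rho_j)$, for $j=1,\dots,J$, be the bounded components of $\mathbb R\setminus X^+$. Then $o_j\in[0,1/5]$ and $\rho_j\le1/10$.

Introduce new variables $s_0,\dots,s_J$, and let
$$\Psi=\bigwedge_{C\in\Phi}\ \bigwedge_{j=0}^J\,(C\vee\bar s_j).\tag{A.5}$$
An assignment satisfies $\Psi$ if and only if it satisfies $\Phi$ or makes every $s_j$ false.

Apply the construction. The pair $(g^-,g^+)$ has $\Delta q=c\tau$ and $\Delta m=\mu$. Its Wald estimand is $f_0$, and its LATE is $\mu/\xi$, where $\xi=p(g^+)-p(g^-)$.

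*Step 1: $S\subseteq B^*$ for every $\Phi$.* Fix $\xi\in X$ and make all $s_j$ false. Define $\delta$ by Lemma A.2(a), with $\delta=\xi-\tau$ on the interior of the free column and $\delta=0$ outside the interior. By Lemmas A.1(b) and A.2(a), only (A.2) in the target block remains to be checked.

The cells of that block have positions and $m$-values $(0,-\mu)$, $(\xi,0)$ and $(o_j,-\rho_j)$. All lie on the graph of the 1-Lipschitz function $u\mapsto-\operatorname{dist}(u,X^+)$. So (A.2) holds.

*Step 2: if $\Phi$ is satisfiable, then $B^*=[f_0/c,cf_0]$.* Fix any $\xi\in[\tau,c^2\tau]$. Take an assignment satisfying $\Phi$ with $s_0$ false and $s_1,\dots,s_J$ true, and define $\delta$ in the same way.

The pair $(g^-,g^+)$ satisfies (A.2) because $\xi\ge\mu$. The other target cells have all moved by $1$, so their mutual distances are as in Step 1. They are at least $9/10$ away from $g^-$ and $g^+$, while the values of $m$ in the block differ by at most $1/10$. Hence $\mu/\xi\in B^*$. The reverse inclusion is the outer bound.

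*Step 3: if $\Phi$ is unsatisfiable and $\eta\le\tau/20$, then every $\eta$-solution satisfies*
$$\operatorname{dist}(\xi,X)\le9\eta.\tag{A.6}$$
The assignment from Lemma A.2(b) makes every $s_j$ false. So $|\delta|\le4\eta$ at $g^-$ and at the target cells of $s_1,\dots,s_J$. Applying (A.2) to $g^+$ and each of the latter cells gives $|\xi-o_j|\ge\rho_j-9\eta$.

By (A.1), $\xi\in[\tau-\eta,1/10+\eta]\subset(-\mu,1/5)$. Thus $\operatorname{dist}(\xi,X^+)\le9\eta$. Both $-\mu$ and $1/5$ are more than $9\eta$ away from $\xi$, so (A.6) follows. Taking $\eta=0$ gives $B^*\subseteq S$. ∎

### A.4 Proof of Theorem 1

Use (A.5) with $J=1$, and apply the construction with $\mu=\rho_1=0$ and $o_1=1/2$. Then $m$ takes only the values $0$, $1$ and $h$. Let $g^*$ be the target cell in column $s_1$, and set
$$\sigma=\frac1{4c(c+1)}<\frac18,\qquad\pi=(c+1)\sigma=\frac1{4c}.$$
Extend the functions to $\mathcal G\times[0,1]$ as follows.

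| | $g\ne g^*$ | $g=g^*$ |
|---|---|---|
| $\bar p_0(g,w)$ | $p_0(g)+\sigma w$ | $p_0(g)+\pi w$ |
| $\bar q(g,w)$ | $q(g)+c\sigma w$ | $q(g)+\pi w$ |
| $\bar m(g,w)$ | $m(g)-\sigma\mathbf 1\{m(g)>0\}$ | $f_0\pi w$ |

Define the distribution by (A.4), using $\bar q$ and $\bar m$. Parts 1 and 2 of the theorem are immediate.

For fixed $w$, the functions $\bar p_0(\cdot,w)-\sigma w$ and $\bar q(\cdot,w)-c\sigma w$ are exactly the functions $p_0$ and $q$ of the construction with $o_1=1/2+c\sigma w$. I apply Lemmas A.1 and A.2 to each such slice.

*Step 1: if $\Phi$ is unsatisfiable, then $\Theta^*\subseteq\{f\}$.* Take a structure that reproduces the data, and let $p=\Lambda P_D$. Each slice $p(\cdot,w)$ satisfies (A.1) with $\eta=0$. Also, $\partial_wp(g,w)\ge\sigma$ for $g\ne g^*$.

Consider an active pair, and let $d\in\{1,h\}$ be its difference in $m$. By (2), its two intervals $p(g,[0,1])$ are at distance at least $d-\sigma>0$. Name the cells $g_1$ and $g_2$ so that the interval of $g_1$ lies to the left. For every $w$,
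$$\begin{aligned}p(g_2,w)-p(g_1,w)&=[p(g_2,w)-p(g_2,0)]+[p(g_2,0)-p(g_1,1)]+[p(g_1,1)-p(g_1,w)]\\&\ge\sigma w+(d-\sigma)+\sigma(1-w)=d.\end{aligned}\tag{A.7}$$
Thus every slice satisfies (A.2) on the active pairs.

Normalize each slice by $\delta(g_{\rm se})=0$. Lemma A.2(b) makes $s_1$ false, so $\delta(g^*)=0$. Lemma A.1(a) then gives $\delta(g_{\rm nw})=0$. Hence (A.7) is an equality for $(g_1,g_2)=(g_{\rm se},g_{\rm nw})$, and its third bracket shows that $\partial_wp(g_{\rm se},w)=\sigma$.

Since $\delta(g^*)=0$ in every slice,
$$p(g^*,w)-p(g_{\rm se},w)=p_0(g^*)+c\sigma w-R.$$
So $\partial_wp(g^*,w)=\pi$ and $\theta(g^*,w)=f_0$. In the other cells $\partial_wM=0$, so $\theta=0$.

*Step 2: candidate propensity scores.* I set $p=\bar p_0+\delta$, with $\delta=0$ in the free column and outside the interior. There are two cases.

- For any $\Phi$, make $s_0$ and $s_1$ false and take $\delta$ from Lemma A.2(a), constant in $w$. Put $\tilde\theta=f$ and $v(w)=\pi$.
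- If $\Phi$ is satisfiable, take any $\tilde\theta\in\Theta_1$ and put $v(w)=f_0\pi/\tilde\theta(g^*,w)\in[\pi/c,c\pi]$. Take $\delta$ from a satisfying assignment with $s_0$ false and $s_1$ true. In column $s_1$, reset $\delta$ to zero above $g^*$ and set
$$\delta(g^*,w)=\tfrac12+\int_0^w(v-\pi)\ \in[0,1].$$
This changes no variable or clause block, because the target block comes last.

In both cases, $\partial_wp=v$ at $g^*$ and $\partial_wp=\sigma$ elsewhere. Hence (1) holds in the direction of $w$. It holds within slices by Lemma A.1(b), and therefore for all $z\le z'$.

*Step 3: restriction (2).* Consider $(g,w)$ and $(g',w')$ with $g,g'\ne g^*$.

- If $m(g)=m(g')$, there is nothing to check.
- If $m(g)=0<m(g')$, Lemmas A.1(b) and A.2(a) give $|p(g',0)-p(g,0)|\ge m(g')$. Hence $|\Delta p|\ge m(g')-\sigma=|\Delta\bar m|$.
- If the values of $m$ are $1$ and $h$, then $|\Delta p|\ge h$.

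Within the cell $g^*$, restriction (2) follows from $v\ge\pi/c\ge f_0\pi$.

It remains to compare $g^*$ with the other cells. We have $0\le\bar m(g^*,w)\le1/4$. Measured from $(2K+1)L$, the positions of $g^*$ are at least $1/2$, while those of $g^-$ and $g^+$ are at most $\tau+\sigma<1/4$. By Lemma A.1(b), all other cells are at distance at least $4$, and those with $m=h$ are at distance at least $h$. So (2) holds.

*Step 4: the MTE.* Lemma 1 now gives a model that reproduces the distribution. The interval $P_D(g^*,[0,1])$ is disjoint from the intervals of all other cells. On it, $H'(P_D(g^*,w))=f_0\pi/v(w)=\tilde\theta(g^*,w)$. On each of the others, $H$ is constant. Thus Assumption 4 holds and $\theta=\tilde\theta$.

Consequently $f\in\Theta^*$ for every $\Phi$, and $\Theta^*=\Theta_1$ when $\Phi$ is satisfiable. ∎

### A.5 Proof of Proposition 1

Take any $\Psi$ with two to four literals per clause. Add a variable $s_0$ that appears in no clause, and use $J=0$ and $\mu=0$. Then (A.2) is vacuous inside the target block.

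By Lemmas A.1 and A.2, the distribution (A.4) is compatible with the assumptions if and only if $\Psi$ is satisfiable. Satisfiability with exactly three literals per clause is NP-hard, which proves (a).

For each variable $x\ne s_0$, let $g_x$ be the cell of column $x$ in the block of $x$. Consider the affine map
$$P_D\mapsto\Big(\Lambda\,[P_D(g_x)-P_D(g_{\rm se})]+R-p_0(g_x)\Big)_{x\ne s_0}.$$
Its coordinates are the normalized values $\delta(g_x)$. By the same lemmas, it sends the identified set for $P_D$ onto the set of satisfying assignments of $\Psi$.

Göös, Jain and Watson (2018, Theorem 1 and the sentence following it) give bounded-degree graphs on $N$ vertices whose independent set polytopes require $2^{\Omega(N/\log N)}$ inequalities in any extended formulation. For such a graph, let $\Psi$ have one clause $\bar x\vee\bar x'$ for each edge $xx'$. There are $O(N)$ clauses. The affine map sends the convex hull of the identified set onto the independent set polytope. Any extended formulation of the former thus gives one of the latter with the same number of inequalities. This proves (b). ∎

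### A.6 Proof of Theorem 3

*(a)* Let $Q=\lceil5/\varepsilon\rceil$, and divide $[0,1]$ into $Q$ equal intervals. Enumerate the $4^Q$ pairs $(\hat y_0,\hat y_1)$ of $\{0,1\}$-valued functions that are constant on these intervals. For each pair, let
$$\hat H(u)=\int_0^u\hat y_1+\int_u^1\hat y_0,\qquad A_g=\{u\in[0,1]:|\hat H(u)-M(g)|\le\varepsilon\}.$$
Accept if, for some pair, there is a function $P$ that satisfies (1), has $P(g)\in A_g$ for all $g$, and satisfies $b\,\Delta P=\Delta M$ at $(g^-,g^+)$.

If the algorithm accepts, the structure with propensity score $P$ and conditional means $\hat y_d$ shows that $b\in B_\varepsilon$.

Conversely, let $b\in B^*$, with conditional means $y_d$, and put $G_d(u)=\int_0^uy_d$. The numbers $\lfloor QG_d(j/Q)\rfloor$ have increments in $\{0,1\}$. Use these increments as the values of $\hat y_d$. Then $\int_0^u\hat y_d$ is within $1/Q$ of $G_d(u)$ at the points $j/Q$, and within $2/Q$ everywhere. Since $H(u)=G_1(u)+G_0(1)-G_0(u)$, we get $|\hat H-H|\le5/Q\le\varepsilon$. So $P=P_D$ is feasible and the algorithm accepts.

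It remains to solve each feasibility problem in time polynomial in $Q$ and the input length. If $b=0$, the last condition just requires $\Delta M=0$. Otherwise, it and (1) form a system of inequalities $P(g')-P(g)\le\lambda_{gg'}$. If the weighted graph of this system has a negative cycle, or some $A_g$ is empty, there is no solution. Otherwise, let $d$ be the shortest-path distance. Start with $u_g=\max A_g$ and repeat the following steps.

1. Compute $\bar P(g)=\min_{g'}\{u_{g'}+d(g',g)\}$. This is the largest solution of the inequalities with $P\le u$.
2. If $\bar P(g)\in A_g$ for all $g$, stop with a solution.
3. Otherwise, choose $g$ with $\bar P(g)\notin A_g$. Replace $u_g$ by the largest element of $A_g$ below $\bar P(g)$. If there is none, stop with no solution.

Every solution satisfies $P\le u$ throughout, so the answer is correct. Each $A_g$ is a union of at most $Q$ closed intervals, and each repetition lowers some $u_g$ to the right endpoint of an earlier one. There are therefore at most $Q|\mathcal G|$ repetitions.

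*(b)* Use Theorem 2 with $S=\{f_0\}$, so that $X=\{c\tau\}$. Set
$$b=cf_0,\qquad\eta=\frac{\tau\min\{1,c-1\}}{20},\qquad\varepsilon=\frac{\eta}{2\Lambda}.$$
If $\Phi$ is satisfiable, then $b\in B^*$.

If $\Phi$ is unsatisfiable, every structure in the definition of $B_\varepsilon$ gives an $\eta$-solution $\Lambda P_D$. By (A.6), $\xi\ge c\tau-9\eta>\tau$. Hence $\mu/\xi<b$, and $b\notin B_\varepsilon$.

An approximately sharp algorithm therefore decides 3-SAT. Since $1/\varepsilon=O(N)$, a running time of $2^{\gamma/\varepsilon}$ times a polynomial contradicts ETH when $\gamma$ is small enough. ∎

### A.7 Proof of Theorem 4

*(a)* Let $\nu_g$ be the number of observations in cell $g$. Around the sample means of $T$ and $Y$ in that cell, form intervals of radius
$$e_g=\sqrt{\frac{\log(4|\mathcal G|/\alpha)}{2\nu_g}},$$
using $[0,1]$ if the cell is empty. By Hoeffding's inequality, all intervals cover their population values with probability at least $1-\alpha$. Reject unless some structure with $\beta=b$ has all its values of $P_T$ and $M$ in these intervals. This test has level $\alpha$.

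Take a distribution in $\mathcal F_N$, so that $|\mathcal G|=O(N^2)$, and let $C$ be large. By the Chernoff bound, all $\nu_g\ge\nu/(2|\mathcal G|)$ with probability at least $1-\alpha$. On that event, $e:=\max_ge_g=O(C^{-1/2}N^{-1})$.

Suppose that all intervals also cover. Any structure that fits them has $P_T$ and $M$ within $2e$ of the true values. Its function $\Lambda P_D$ is then an $\eta$-solution with $\eta=4ce\Lambda=O(C^{-1/2})$. By (A.6), its LATE is $\mu'/\xi$, where $|\mu'-\mu|\le\eta$ and $|\xi-c\tau|\le9\eta$. For $C$ large, this LATE is closer to $f_0$ than $b$ is. Hence the test rejects with probability at least $1-2\alpha$.

*(b)* Let the test run in time $O((\nu|\mathcal G|)^r)$ with $r\ge1$, and choose a positive rational $\gamma<\gamma_0/r$. Suppose that the conclusion fails. Then, for all large $N$, the test rejects with probability greater than $\alpha'$ throughout $\mathcal F_N$ at $\nu=2^{\lceil\gamma N\rceil}$.

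Given $\Phi$, construct its distribution, simulate a sample of that size, and run the test. If $\Phi$ is unsatisfiable, the rejection probability exceeds $\alpha'$. If $\Phi$ is satisfiable, some structure with $\beta=b$ generates the distribution, so the rejection probability is at most $\alpha$.

A constant number of repetitions distinguishes the two cases with error at most $1/4$. All probabilities are rational, so polynomially many operations in $N$ per observation suffice to simulate the samples with total variation error below $1/12$. This decides 3-SAT with error at most $1/3$, in time $2^{r\gamma N}$ times a polynomial in $N$. That contradicts the randomized ETH. ∎
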